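# Global Testing for Functional Linear Models with a Sparse Signal on Unknown Principal Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how strong a functional linear effect must be for detection when it is carried by $s$ of the first $p$ population principal components. If the eigenfunctions are known, this is a classical sparse detection problem. We show that the classical answer fails when they must be learned from the same $n$ curves, and we find the detection boundary for Gaussian curves up to constant factors. Components of index near $p$ merge into groups of size $\lceil p^2/n\rceil$, and the problem is exactly as hard as detecting $s$ active groups. Hence sparsity is useful only when $s^2\ll\min(p,n/p)$, and unknown eigenfunctions can cost a power of $n$. The lower bound holds even when the eigenvalues and the noise variance are known. It is attained by a finite sample test that uses neither. We also give an adaptive version of the test, and a class of smooth alternatives on which the critical separation rate is polynomially slower than with a known covariance.

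**Keywords:** Detection boundary, functional principal components, sparse alternatives, unknown covariance, random matrices

## 1. INTRODUCTION

Suppose that we observe independent pairs $(Y_i,X_i)$, $1\le i\le n$, with

$$Y_i=\langle X_i,\theta\rangle+\sigma Z_i,\qquad X_i=\sum_{j\ge1}\sqrt{\kappa_j}\,\xi_{ij}\phi_j. \tag{1}$$

Here all $Z_i$ and $\xi_{ij}$ are independent standard Gaussian variables, $(\phi_j)$ is an orthonormal basis of $L_2[0,1]$, and the eigenvalues $\kappa_j$ of the covariance operator $\Gamma$ decrease polynomially. We wish to test $H_0:\theta=0$. With $\theta_j=\langle\theta,\phi_j\rangle$, the strength of an alternative is measured by

$$\Lambda(\theta)=n\sigma^{-2}\sum_j\kappa_j\theta_j^2 .$$

The minimax theory of this problem is due to Lei (2014) and Hilgert, Mas & Verzelen (2013), who scan over regressions on growing numbers of sample principal components. Under their regularity conditions, estimated components achieve the rates of the Gaussian sequence model (Ingster, Sapatinas & Suslina (2012)). That model is asymptotically equivalent to (1) when $\Gamma$ and $\sigma$ are known and $\theta$ is smooth enough (Meister (2011)).

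Our question comes from Section 4.2 of Lei (2014). The simulations there put the signal on one or two *population* components at random locations, whereas the theory concerns smoothness classes. What is the detection boundary for such alternatives? Suppose that at most $s$ of the $\theta_j$ are nonzero, all with $j\le p\le n$. If $(\phi_j)$ is known, the critical value of $\Lambda(\theta)$ is of order

$$\lambda^0=s\log(1+\sqrt p/s). \tag{2}$$

See Baraud (2002) and Collier, Comminges & Tsybakov (2017) for sequences, and Ingster, Tsybakov & Verzelen (2010) and Carpentier et al. (2019) for regression. In model (1), however, the basis that defines sparsity is itself unknown.

We show that the boundary is

$$\lambda^*=s\ell+s\sqrt{w\ell},\qquad\text{where}\quad w=\lceil p^2/n\rceil,\quad G=p/w,\quad \ell=\log(1+G/s^2). \tag{3}$$

More precisely, the following properties hold for all $s\le p\le cn$, where $c$ is a small constant.

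**P1.** If $\Lambda(\theta)$ exceeds a large multiple of $\lambda^*$, a scan over blocks of $w$ consecutive sample components has power close to one. It needs no knowledge of $\Gamma$ or $\sigma$.

**P2.** At a small multiple of $\lambda^*$, every test has worst case total error close to one, even if it is given all the $\kappa_j$ and $\sigma$.

The rates (2) and (3) agree when $p\le\sqrt n$, but they can be far apart for larger $p$. A single active component among the first $n^{3/4}$ requires $\Lambda(\theta)$ of order $n^{1/4}\sqrt{\log n}$ instead of $\log n$. When $s\ge n^{1/4}$, the boundary is the dense rate $\sqrt p$ whatever the value of $p$.

The width $w$ has a simple informal explanation. Among $d$ consecutive components near index $p$, the population eigenvalues differ by a relative amount $d/p$, while the sample covariance matrix has relative error $\sqrt{d/n}$. The error dominates when $d<p^2/n$. Thus there are only $G\asymp\min(p,n/p)$ distinguishable locations.

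Perturbation theory for functional principal components gives a squared error of order $j^2/n$ for the $j$th eigenfunction (Hall & Horowitz (2007), Wahl (2022), Jirak & Wahl (2023); see Yan & Yao (2026) for discretely observed curves). Such bounds are uninformative beyond $j=\sqrt n$, which is where (3) departs from (2). Silin & Fan (2022) study sparsity in the eigenbasis for estimation and prediction. The expression (3) has the form of a group-sparse detection rate (Ingster & Lepski (2003), Kotekal & Gao (2023)), and our block statistic is a variant of those of Collier et al. (2017) and Kotekal & Gao (2023). In that literature the groups are part of the model. Our contribution is to show that sampling error creates them, and that no procedure can resolve them.

The spreading of an eigenvector over its neighbors is familiar for additively perturbed matrices (Allez, Bun & Bouchaud (2014), von Soosten & Warzel (2019), Benigni (2020)) and for sample covariance matrices whose dimension is proportional to $n$ (Ledoit & Péché (2011)). We borrow the resolvent method from this literature. Since we need a trace class covariance and can afford no logarithmic loss, we prove the required estimate directly. The lower bound uses a prior on the rotation group, as Wahl (2022) does for the estimation of eigenspaces.

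Section 2 describes the test, and Section 3 states the results. Section 4 works out two examples, and Section 5 discusses what remains open. Proofs of the main results are collected in the Appendix.

## 2. PROBLEM FORMULATION AND METHODOLOGY

The curves are taken to be centered and fully observed.

### 2.1 Regression on sample principal components

Write $\xi_j=(\xi_{1j},\dots,\xi_{nj})^T$. The normalized Gram matrix of the curves is

$$K=n^{-1}\big(\langle X_i,X_{i'}\rangle\big)_{i,i'\le n}=n^{-1}\sum_j\kappa_j\xi_j\xi_j^T .$$

Almost surely it has eigenvalues $\widehat\kappa_1>\dots>\widehat\kappa_n>0$, with orthonormal eigenvectors $\widehat u_k$. The sample eigenfunctions are $\widehat\phi_k=(n\widehat\kappa_k)^{-1/2}\sum_i\widehat u_{ki}X_i$. Put $z_k=\widehat u_k^T\mathbf Y$. Conditionally on the curves $\mathbf X$,

$$z_k=\mu_k+\sigma Z_k^*,\qquad \mu_k=\widehat u_k^T\sum_j\sqrt{\kappa_j}\,\theta_j\xi_j,\qquad 1\le k\le n, \tag{4}$$

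with independent standard Gaussian $Z_k^*$. This is Lemma 2.1 of Lei (2014). Following that paper, we let $\widehat\sigma^2$ be the average of $z_k^2$ over $k>n/2$.

### 2.2 The Block Scan Test

Fix $1\le s\le p\le n/6$ and a level $\alpha\in(0,1)$. Let $g=\lceil 2p/w\rceil$ and $m=gw$, so that $2G\le g\le3G$ and $2p\le m\le3p$. Divide $\{1,\dots,m\}$ into $g$ consecutive blocks of length $w$, and let $Q_b$ be the sum of $z_k^2$ over block $b$. Set

$$x=\log(8/\alpha),\qquad y=1+\log(1+gx/s^2)+x/s,\qquad \tau=4(\sqrt{wy}+y),$$

and define

$$T_0=\sum_{b=1}^g\frac{Q_b}{\widehat\sigma^2},\qquad T_1=\sum_{b=1}^g\Big(\frac{Q_b}{\widehat\sigma^2}-w-\tau\Big)_+ .$$

By (4), the null distributions of $T_0$ and $T_1$ involve no unknown quantity. Let $q_i$ be the smallest number with $\mathbb P_0(T_i>q_i)\le\alpha/2$. The Block Scan Test is

$$\psi_{p,s,\alpha}=\mathbb 1\{T_0>q_0\ \text{ or }\ T_1>q_1\}. \tag{5}$$

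It has level $\alpha$ in finite samples.

**Unknown $p$ and $s$.** We use an exponential grid, as in Lei (2014). For large $n$, let $\psi_{\rm ad}$ be the maximum of the tests $\psi_{2^a,2^b,\alpha_a}$ over integers $0\le b\le a$ with $2^a\le2n/\log n$, where $\alpha_a=\alpha/\{2(a+1)^3\}$. The levels sum to less than $\alpha$.

## 3. THEORETICAL PROPERTIES

### 3.1 Sparse Alternatives and the Detection Boundary

We use the usual decay and spacing conditions: for some $\gamma>1$ and positive $c_1,c_2,c_3$,

$$c_1j^{-\gamma}\le\kappa_j\le c_2j^{-\gamma},\qquad\kappa_j-\kappa_{j+1}\ge c_3j^{-\gamma-1},\qquad j\ge1. \tag{6}$$

All constants below may depend on $(\gamma,c_1,c_2,c_3)$, and $c,C$ may change from line to line. They never depend on $n$, $p$ or $s$.

Let $\Theta(p,s,\lambda,\delta)$ be the set of slopes with $\Lambda(\theta)\ge\lambda$ for which some $S\subset\{1,\dots,p\}$ with $|S|\le s$ satisfies

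$$\sum_{j\notin S}\kappa_j\theta_j^2\le\delta\sum_j\kappa_j\theta_j^2 .$$

This set depends on $\Gamma$ and $\sigma$. Exact sparsity corresponds to $\delta=0$.

### 3.2 Main Results

The first theorem is property **P1**. It tolerates a fixed departure from exact sparsity.

**Theorem 3.1.** *For $\alpha,\varepsilon\in(0,1)$ there exist $c,C,\delta>0$ with the following property. Under (1) and (6), for all $1\le s\le p\le cn$, the level $\alpha$ test $\psi_{p,s,\alpha}$ has power at least $1-\varepsilon$ at every $\theta\in\Theta(p,s,C\lambda^*,\delta)$.*

Its main ingredient describes where a population score vector lies among the sample components.

**Lemma 3.2.** *For $\delta\in(0,1)$ there exist $c_\delta,C_\delta>0$ with the following property. Under (6), for each $j\le c_\delta n$ there is a possibly empty set $W_j\subset\{1,\dots,2j\}$ of at most $C_\delta\lceil j^2/n\rceil$ consecutive integers, determined by the population and sample eigenvalues, such that*

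$$\mathbb E\sum_{k\notin W_j}(\widehat u_k^T\xi_j)^2\le\delta n .$$

For the adaptive test, let $\lambda^*(x)$ denote the expression (3) with $\ell$ replaced by $\ell_x=\log(1+Gx/s^2)$.

**Theorem 3.3.** *For $\alpha,\varepsilon\in(0,1)$ there exist $C,\delta,n_0>0$ with the following property. Under (1) and (6), for $n\ge n_0$ and all $1\le s\le p\le n/\log n$, the level $\alpha$ test $\psi_{\rm ad}$ has power at least $1-\varepsilon$ on $\Theta\big(p,s,C\lambda^*(\log\log 16p),\delta\big)$.*

If $s^2\log\log16p\le G$, then $\ell_{\log\log16p}\le2\ell$, and adaptation costs only a constant factor.

The next theorem is property **P2**.

**Theorem 3.4.** *For $\varepsilon\in(0,1)$ there exists $c>0$ with the following property. Fix $1\le s\le p\le n$, $\sigma>0$, and any eigenvalues satisfying (6). Then every test $\psi$ in model (1) satisfies*

$$\sup_{(\phi_j)}\mathbb E_0\psi+\sup_{(\phi_j)}\ \sup_{\theta\in\Theta(p,s,c\lambda^*,0)}\mathbb E_\theta(1-\psi)\ge1-\varepsilon .$$

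*Remark.* The proof starts from an arbitrary reference basis and rotates it only within blocks of at most $w$ neighboring indices. For the trigonometric basis this mixes nearby frequencies, so the difficulty does not come from unusually rough eigenfunctions.

*Remark.* If $\sigma$ is known, the boundary in the remaining range $p>cn$ is $\sqrt n$ for every $s$. The lower bound is Theorem 3.4 with $(p,s)$ replaced by $(\min(p,n),1)$. The upper bound follows from $\sum_iY_i^2/\sigma^2\sim(1+\Lambda(\theta)/n)\chi^2_n$.

## 4. EXAMPLES

### 4.1 Polynomial Dimension and Sparsity

Take $p\asymp n^a$ and $s\asymp n^b$, with $1/2<a<1$ and $0\le b\le a$. Table 1 compares the two boundaries. In its second row, sparsity is valuable with a known basis and gives no improvement in rate with an unknown one.

Table 1: Order of the smallest detectable $\Lambda(\theta)$.

| Sparsity | Known eigenfunctions | Unknown eigenfunctions |
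|---|---|---|
| $b<(1-a)/2$ | $s\log n$ | $sp\sqrt{(\log n)/n}$ |
| $(1-a)/2\le b<a/2$ | $s\log n$ | $\sqrt p$ |
| $b\ge a/2$ | $\sqrt p$ | $\sqrt p$ |

### 4.2 Smooth Slopes with a Few Active Components

We now use the $L_2$ separation and smoothness class of Lei (2014), with no restriction on where the signal lies. Fix $s\ge1$ and $\beta,L>0$, and consider

$$H_a:\quad \#\{j:\theta_j\ne0\}\le s,\qquad\sum_jj^{2\beta}\theta_j^2\le L^2\sigma^2,\qquad\|\theta\|_2\ge r_n\sigma. \tag{7}$$

Call $r_n^*$ the critical separation rate if the minimax total error, over all $\sigma$ and all $\Gamma$ satisfying (6), tends to zero when $r_n/r_n^*\to\infty$ and to one when $r_n/r_n^*\to0$.

**Corollary 4.1.** *The critical separation rate for (7) is*

$$r_n^*=\begin{cases}\left(\dfrac{\log n}{n}\right)^{\beta/(2\beta+\gamma)},&2\beta+\gamma\ge2,\\[3mm]\left(\dfrac{\log n}{n^3}\right)^{\beta/(4\beta+2\gamma+2)},&2\beta+\gamma<2.\end{cases}$$

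With known eigenfunctions, Bonferroni correlation tests on the first $n$ true scores attain the first rate for all $\beta$ and $\gamma$. When $2\beta+\gamma<2$, the second rate is slower by a power of $n$.

*Proof.* Let $p=\lceil(r_n^*)^{-1/\beta}\rceil$. Then $p=O(n^{3/4})$ and $\ell\asymp\log n$. In the first case $\lambda^*\asymp\log n$, and in the second $\lambda^*\asymp p\sqrt{(\log n)/n}$. In both cases $\lambda^*\asymp np^{-2\beta-\gamma}$.

Suppose $r_n/r_n^*\to\infty$. Uniformly over (7), $\sum_{j>p}\theta_j^2\le L^2\sigma^2p^{-2\beta}=o(\|\theta\|_2^2)$. Since $\kappa_j$ decreases, the indices $j>p$ carry a vanishing fraction of $\Lambda(\theta)$, and eventually $\Lambda(\theta)\ge n\kappa_pr_n^2/2\gg\lambda^*$. Theorem 3.1 applies with arbitrarily small $\alpha$ and $\varepsilon$.

Suppose $r_n/r_n^*\to0$. For sparsity one, the proof of Theorem 3.4 uses only slopes $\theta_j\phi_j$ with $p/2<j\le p$ and $\Lambda(\theta)=c\lambda^*$, where $c$ is any sufficiently small constant. These have $\theta_j^2/\sigma^2\asymp cp^{-2\beta}$. They satisfy (7) when $c$ is small and $n$ is large. □

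## 5. DISCUSSION

The sequence model is a reliable guide to smooth alternatives in Lei (2014), where a test needs only the span of the leading components. A sparse alternative refers to individual eigenfunctions. Our results show that the data locate these only to within about $j^2/n$ positions, and that this resolution accounts for the entire loss in rate.

The power bounds are proved for Gaussian curves, although the level of (5) is valid conditionally on any linearly independent curves. We have not determined the sharp constant in (3), or whether the iterated logarithm in Theorem 3.3 is needed at intermediate sparsity. Discretely observed curves are a natural next case, since measurement error should widen the blocks.

## APPENDIX A. TECHNICAL PROOFS

We use three standard facts.

First, an $n\times d$ standard Gaussian matrix with $d\le n$ has expected operator norm at most $\sqrt n+\sqrt d$. Each of the events $s_{\max}>\sqrt n+\sqrt d+t$ and $s_{\min}<\sqrt n-\sqrt d-t$ for its singular values has probability at most $e^{-t^2/2}$ (Davidson & Szarek (2001), Theorem II.13).

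Second, a standard Gaussian matrix $\Xi$ with $n$ rows satisfies $\mathbb E\|\Xi D\|\le\sqrt n\|D\|+\|D\|_{\rm HS}$ (Halko, Martinsson & Tropp (2011), Proposition 10.1). Put $K_{>l}=n^{-1}\sum_{k>l}\kappa_k\xi_k\xi_k^T$. Since $\sum_{k>l}\kappa_k\le Cl\kappa_l$, Gaussian concentration gives

$$\mathbb P\Big\{\|K_{>l}\|>\kappa_l\big(1+t+C\sqrt{l/n}\big)^2\Big\}\le e^{-nt^2/2}. \tag{A.1}$$

Third, each of the events $\chi_d^2>d+2\sqrt{dt}+2t$ and $\chi^2_d<d-2\sqrt{dt}$ has probability at most $e^{-t}$ (Laurent & Massart (2000), Lemma 1).

### A.1 Proof of Lemma 3.2

Write $\kappa=\kappa_j$. Throughout, $j/n$ is below a small constant, which also makes $n$ large. By (6) and (A.1), we can fix an integer $M\ge2$ such that, with $J=Mj\le n/4$, the event

$$\Omega=\big\{\|K_{>J}\|\le\kappa/8,\ \ s_{\min}(\xi_1,\dots,\xi_J)\ge\sqrt n/4\big\}$$

satisfies $\mathbb P(\Omega^c)\le2e^{-n/32}$.

**Step 1: counting sample eigenvalues.** We first show that every interval $I\subset[\kappa/4,\infty)$ satisfies

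$$\mathbb E\,\#\{k:\widehat\kappa_k\in I\}\le C(1+j|I|/\kappa). \tag{A.2}$$

Bounds of this type are known as Wegner estimates. Here one follows from a permutation of the scores.

Let $t=c_3/(c_2J)\le1$. By (6), $(1+t)\kappa_{l+1}\le\kappa_l$ for $l<J$. Obtain $K'$ from $K$ by replacing $(\xi_1,\dots,\xi_J)$ with $(\xi_2,\dots,\xi_J,\xi_1)$. Then $K'$ has the same law as $K$, and

$$(1+t)K\preceq K'+tK_{>J}+(1+t)\kappa_1\xi_1\xi_1^T/n .$$

Let $N(v)$ and $N'(v)$ count the eigenvalues of $K$ and $K'$ above $v$. The last term has rank one, so on $\Omega$,

$$N\Big(\frac{v+t\kappa/8}{1+t}\Big)\le N'(v)+1 .$$

For $v\ge\kappa/4$ the argument on the left is at most $v-t\kappa/16$. Therefore

$$\mathbb E\{N(v-t\kappa/16)-N(v)\}\le1+n\mathbb P(\Omega^c)\le C.$$

Covering $I$ by intervals of length $t\kappa/16$ proves (A.2).

**Step 2: the mean of a quadratic form.** Let $K^-=K-\kappa\xi_j\xi_j^T/n$, with eigenvalues $v_1,\dots,v_n$. This matrix is independent of $\xi_j$, and it also satisfies (A.2) by interlacing. Put $\eta_0=\kappa(n^{-1/2}+j/n)$. For $\eta\in[\eta_0,\kappa/4]$ and $a\in[\kappa/2,2\kappa]$, define

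$$\zeta=a+\mathrm i\eta,\qquad h(v)=\frac{\zeta}{\zeta-v},\qquad H=\frac\kappa n\,\xi_j^Th(K^-)\xi_j .$$

Call $v_k$ *near* if it lies in $[\kappa/4,4\kappa]$, and *far* otherwise. By (A.2), the expected number of near eigenvalues is at most $Cj$. Applying (A.2) on intervals of length $\eta$ gives, for $r=2,4$,

$$\mathbb E\sum_{\rm near}|\zeta-v_k|^{-r}\le C(1+j\eta/\kappa)\eta^{-r}\le Cn\kappa^{-2}\eta^{2-r}. \tag{A.3}$$

For far eigenvalues, $|h(v_k)-1|=v_k/|\zeta-v_k|\le4\min(v_k,\kappa)/\kappa$. Since $K^--K_{>j}$ has rank less than $j$, Weyl's inequality gives $\sum_k\min(v_k,\kappa)\le j\kappa+\operatorname{tr}K_{>j}$. Hence $\mathbb E\sum_{\rm far}|h(v_k)-1|\le Cj$.

Now $\mathbb EH=\kappa+(\kappa/n)\,\mathbb E\sum_k\{h(v_k)-1\}$. For near eigenvalues,

$$|h(v_k)-1|\le\frac{4\kappa}{|\zeta-v_k|},\qquad|\operatorname{Im}h(v_k)|\le\frac{4\kappa\eta}{|\zeta-v_k|^2}.$$

We sum the first bound using Cauchy–Schwarz and (A.3), and the second using the middle expression in (A.3). This yields

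$$|\mathbb EH-\kappa|\le C\kappa\sqrt{j/n},\qquad|\operatorname{Im}\mathbb EH|\le C\Big(\frac{\kappa j}n+\frac{\kappa^2}{n\eta}\Big)\le C\eta_0. \tag{A.4}$$

**Step 3: its variance.** We claim that

$$\mathbb E|H-\mathbb EH|^2\le C\kappa^2/n. \tag{A.5}$$

The variance of $H$ given $K^-$ is $2(\kappa/n)^2\sum_k|h(v_k)|^2$. Its expectation is at most $C\kappa^2/n$, by (A.3) and the boundedness of $h$ at far eigenvalues.

The conditional mean is $(\kappa/n)\operatorname{tr}h(K^-)$. The gradient of the trace in $\xi_l$, $l\ne j$, is $2\kappa_lh'(K^-)\xi_l/n$. By the Gaussian Poincaré inequality, applied to real and imaginary parts, the variance of the conditional mean is at most

$$\frac{4\kappa^2}{n^3}\,\mathbb E\operatorname{tr}\{|h'(K^-)|^2D\},\qquad D=n^{-1}\sum_{l\ne j}\kappa_l^2\xi_l\xi_l^T. \tag{A.6}$$

On $\Omega$, the singular value bound gives $n^{-1}\sum_{l\le J,\,l\ne j}\kappa_l^2\xi_l\xi_l^T\preceq16(K^--K_{>J})^2$. Thus

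$$D\preceq32(K^-)^2+32K_{>J}^2+\kappa K_{>J}\preceq32(K^-)^2+\kappa^2\mathbf I .$$

The function $|h'(v)|^2(v^2+\kappa^2)$ is at most $C$ at far eigenvalues and at most $C\kappa^4|\zeta-v|^{-4}$ at near ones. By (A.3), $\Omega$ contributes at most $C(n+n\kappa^2/\eta^2)\le Cn^2$ to the expectation in (A.6).

On $\Omega^c$ we use $|h'|^2\le Cn^{2+2\gamma}$ and $\mathbb E(\operatorname{tr}D)^2\le C$. By Cauchy–Schwarz, the contribution is at most $Cn^{2+2\gamma}e^{-n/64}\le C$. This proves (A.5).

**Step 4: the window.** Take $\eta=A\eta_0$ for a large constant $A$. From now on $j/n$ is small depending on $A$, while $C$ does not depend on $A$. By (A.4) and the intermediate value theorem, there is a nonrandom $a\in[\kappa/2,2\kappa]$ with $\operatorname{Re}\mathbb EH=a$. For this choice, (A.4) and (A.5) give

$$|a-\kappa|\le C\kappa\sqrt{j/n},\qquad\mathbb E|H-a|\le C\eta_0 .$$

Let $\nu$ be the probability measure that puts mass

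$$\pi_k=\langle\phi_j,\widehat\phi_k\rangle^2=\frac{\kappa(\widehat u_k^T\xi_j)^2}{n\widehat\kappa_k}$$

at each $\widehat\kappa_k$, and its remaining mass at zero. Put $R=\int(v-\zeta)^{-1}d\nu(v)$. The Sherman–Morrison formula gives

$$1+\zeta R=\frac\kappa n\xi_j^T(K-\zeta)^{-1}\xi_j=\frac{H}{H-\zeta}.$$

Hence $R=1/(H-\zeta)$, that is, $1+\mathrm i\eta R=(H-a)R$. Taking real parts and using $|R|\le1/\eta$, we obtain

$$\int\frac{(v-a)^2}{(v-a)^2+\eta^2}\,d\nu(v)\le\frac{|H-a|}{\eta}.$$

So $I=[a-\eta,a+\eta]$ satisfies $\mathbb E\nu(I^c)\le C/A$. For $j/n$ small enough, $I$ lies above $(1-1/A)\kappa$.

Let $W=\{k:\widehat\kappa_k\in I\}$. By (A.2), $\mathbb E|W|\le CA\lceil j^2/n\rceil$. Summing the gaps in (6) gives $\kappa_{2j}\le(1-c')\kappa$ for some $c'>0$. By (A.1),

$$\widehat\kappa_{2j+1}\le\|K_{>2j}\|\le(1-c'/2)\kappa$$

except with probability $e^{-cn}$. If $A>2/c'$, it follows that, with probability at least $1-C/A$, both $W\subset\{1,\dots,2j\}$ and $|W|\le A^2\lceil j^2/n\rceil$. Set $W_j=W$ when these two conditions hold, and $W_j=\emptyset$ otherwise. Then

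$$\mathbb E\sum_{k\in W_j}(\widehat u_k^T\xi_j)^2=n\,\mathbb E\sum_{k\in W_j}\frac{\widehat\kappa_k}{\kappa}\pi_k\ge n(1-1/A)(1-C/A).$$

Since $\mathbb E\|\xi_j\|^2=n$, taking $A$ large completes the proof. □

### A.2 Proof of Upper Bounds (Theorems 3.1 and 3.3)

By scale invariance we take $\sigma=1$. We first analyze the test conditionally on $\mathbf X$.

**Lemma A.1.** *Given $A\ge1$ and $\varepsilon\in(0,1)$, there exist $c,C_0>0$, depending only on $(A,\varepsilon)$, with the following property. Suppose in (4) that $\|\mu\|^2\le2\Lambda$, and that the sum of $\mu_k^2$ over some collection $\mathcal B$ of at most $As$ blocks is at least $\Lambda/2$. If*

$$mx\le cn\qquad\text{and}\qquad\Lambda\ge C_0\min\{\sqrt{mx}+x,\ s\tau\},$$

*then (5) rejects with probability at least $1-\varepsilon$.*

*Proof.* Constants in this proof depend only on $(A,\varepsilon)$. By Chebyshev's inequality, a chi-squared variable with $d$ degrees of freedom and noncentrality $v$ is within $v/2+C\sqrt d$ of $d+v$, except with probability $\varepsilon/3$. Thus each of

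$$\widehat\sigma^2\le1+6\Lambda/n+Cn^{-1/2},\qquad\sum_bQ_b\ge m+\Lambda/4-C\sqrt m \tag{A.7}$$

fails with probability at most $\varepsilon/3$.

Under the null, $\widehat\sigma^{-2}\le1+6\sqrt{x/n}\le 2$ except with probability $e^{-x}=\alpha/8$. For small $c$, the chi-squared tail bound then gives $q_0\le m+10(\sqrt{mx}+x)\le n/48$. On the events (A.7),

$$q_0\widehat\sigma^2\le m+\Lambda/8+C(\sqrt{mx}+x).$$

So there is a constant $C_1$ such that $T_0$ has the required power whenever $\Lambda\ge C_1(\sqrt{mx}+x)$.

In the remaining case, $C_0s\tau\le\Lambda<C_1(\sqrt{mx}+x)$, where we take $C_0\ge2C_1$. Since $s\tau\ge x$, this implies $s\tau\le\sqrt{mx}$. Therefore

$$s^2\le gx,\qquad\Lambda\le2C_1\sqrt{mx}.$$

Put $\Delta=C_2\sqrt{x/n}$, with $C_2\ge6$ large enough that the first event in (A.7) implies $\widehat\sigma^{-2}\ge1-\Delta$. For small $c$ we have $\Delta\le1/2$, $\Delta w\le\sqrt w$ and $C_2\sqrt{m/n}\le1$.

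For $V\sim\chi_w^2$, define $U^\pm=\{(1\pm\Delta)V-w-\tau\}_+$, and let $\tau_1=\tau/y$. The chi-squared tail bound gives

$$\mathbb P(V>w+\tau/2+\tau_1v)\le e^{-y-v},\qquad v\ge0 .$$

Since $(1+\Delta)(w+\tau/2)\le w+\tau$, we have $U^\pm\le2(V-w-\tau/2)_+$. Consequently

$$\mathbb E(U^\pm)^k\le k!\,(2\tau_1)^ke^{-y},\qquad k\ge1. \tag{A.8}$$

The definition of $y$ ensures $ge^{-y}x\le s^2$ and $\tau_1x\le s\tau$. By Bernstein's inequality, except with probability $e^{-x}$, a sum of $g$ independent copies of $U^+$ exceeds its mean by at most

$$4\tau_1\sqrt{ge^{-y}x}+2\tau_1x\le6s\tau.$$

Also $U^+-U^-\le2\Delta V\,\mathbb 1\{V>w+\tau/2\}$, so

$$g\,\mathbb E(U^+-U^-)\le2\Delta(w+2\tau)\frac{s^2}x\le2sC_2\sqrt{g/n}\,(w+2\tau)\le6s\tau .$$

It follows that $q_1\le g\,\mathbb EU^-+12s\tau$.

Under the alternative, on the first event in (A.7),

$$T_1\ge\sum_b\{(1-\Delta)Q_b-w-\tau\}_+ .$$

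The terms outside $\mathcal B$ are independent and stochastically at least as large as $U^-$. By (A.8) and Chebyshev's inequality, their sum is at least $g\,\mathbb EU^--Cs\tau$, except with probability $\varepsilon/3$. With the same exceptional probability, the terms in $\mathcal B$ sum to at least

$$(1-\Delta)\big(|\mathcal B|w+\Lambda/4-C\sqrt{sw}\big)-|\mathcal B|(w+\tau)\ge\Lambda/8-Cs\tau .$$

For large $C_0$ these bounds give $T_1>q_1$. □

Next we compare the threshold in Lemma A.1 with (3). For every constant $B$,

$$x\le B\log(1+g)\quad\Longrightarrow\quad\min\{\sqrt{mx}+x,\ s\tau\}\le C_B\lambda^*(x). \tag{A.9}$$

Indeed, $\log(1+g)\le\log(1+g/s^2)+2\log s$, so the hypothesis gives $y\le C_B(1+\ell_x)$. If $s^2\le Gx$, then $\ell_x\ge\log2$ and $s\tau\le C_B\lambda^*(x)$. If $s^2>Gx$, then $\ell_x\ge Gx/(2s^2)$ and $\lambda^*(x)\ge\sqrt{px/2}$. This suffices because $x\le Bm$.

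*Proof of Theorem 3.1.* Take $\delta=\varepsilon/32$. Fix $\theta\in\Theta(p,s,C\lambda^*,\delta)$ with its set $S$, and write $\Lambda=\Lambda(\theta)$ and $f=\sum_j\sqrt{\kappa_j}\theta_j\xi_j$. Let $P$ project onto the span of the $\widehat u_k$ with $k\in\bigcup_{j\in S}W_j$.

The projection $P$ is a function of $K$. Changing the sign of one $\xi_j$ preserves both $K$ and the joint law of the scores. All cross terms therefore have mean zero, and Lemma 3.2 gives

$$\mathbb E\|(\mathbf I-P)f\|^2=\sum_j\kappa_j\theta_j^2\,\mathbb E\|(\mathbf I-P)\xi_j\|^2\le2\delta\Lambda .$$

Moreover $\|f\|^2\sim\Lambda\chi_n^2/n$, which lies in $[3\Lambda/4,5\Lambda/4]$ except with probability $32/n$. With probability at least $1-8\delta-32/n\ge1-\varepsilon/2$, we thus have $\|\mu\|^2=\|f\|^2\le2\Lambda$ and $\|Pf\|^2\ge\Lambda/2$.

Each $W_j$, $j\in S$, is contained in $\{1,\dots,m\}$ and meets at most $C_\delta+2$ blocks. Apply Lemma A.1 conditionally on $\mathbf X$, with $A=C_\delta+2$ and error $\varepsilon/2$. For fixed $\alpha$, the number $x$ is constant, so (A.9) applies and $\lambda^*(x)\le x\lambda^*$. □

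*Proof of Theorem 3.3.* Round $p$ and $s$ up to powers of two. This increases $\lambda^*(\log\log16p)$ by at most a constant factor. The corresponding member of the scan has $x\le C\log\log16p$.

Since $p\le2n/\log n$, we have $G\ge\frac12\min(p,n/p)\ge\frac14\log p$. Together with $g\ge\max(2,2G)$, this verifies the hypothesis of (A.9) with $B$ depending only on $\alpha$. Also $mx/n\to0$ uniformly. The constants in Lemma A.1 do not depend on the level, so the preceding proof applies. □

### A.3 Proof of Lower Bound (Theorem 3.4)

We first show that a block of nearly equal eigenvalues hides its eigenvectors from every procedure.

**Lemma A.2.** *Let $4\le d\le n$, and let $D$ be a diagonal matrix with $0\preceq D^{-1}-\mathbf I\preceq\frac1{288}\sqrt{d/n}\,\mathbf I$. Draw $O$ from Haar measure on $SO(d)$, and then draw $n$ independent observations from $N(0,ODO^T)$. Let $u,u'$ be the first columns of two conditionally independent draws from the posterior of $O$. Then*

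$$\mathbb E\exp(t\,u^Tu')\le\exp(10t^2/d),\qquad0\le t\le d/4 .$$

*Proof.* We use the Bakry–Émery criterion with Herbst's argument, in the following form. On a compact connected Riemannian manifold, suppose a probability density proportional to $e^{-U}$ has $\mathrm{Ric}+\mathrm{Hess}\,U\ge r>0$. Then $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2/(2r)}$ for every $1$-Lipschitz $F$. In the Hilbert–Schmidt metric, $SO(d)$ has $\mathrm{Ric}=(d-2)/4\ge d/8$. See Anderson, Guionnet & Zeitouni (2010), Section 4.4 and Appendix F.

Let $\widehat\Sigma$ be the sample second moment matrix. By the singular value bounds, the event $E=\{\|\widehat\Sigma-\mathbf I\|\le9\sqrt{d/n}\}$ has probability at least $1-2e^{-d/2}$. With $N=D^{-1}-\mathbf I$, the posterior density is proportional to $e^{-U}$, where

$$U(O)=\frac n2\operatorname{tr}\{ONO^T(\widehat\Sigma-\mathbf I)\}.$$

Unit speed geodesics have the form $v\mapsto Oe^{vA}$, with $A$ antisymmetric and $\|A\|_{\rm HS}=1$. The second derivative of $e^{vA}Ne^{-vA}$ at zero is $A^2N-2ANA+NA^2$, whose trace norm is at most $4\|N\|$. On $E$ this gives

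$$\|\mathrm{Hess}\,U\|\le2n\|N\|\,\|\widehat\Sigma-\mathbf I\|\le d/16,$$

so the criterion holds with $r=d/16$.

Changing the signs of the first two columns preserves the posterior. Hence $u$ is conditionally symmetric. For fixed $u'$, the function $O\mapsto u^Tu'$ is $1$-Lipschitz. The conditional expectation of $\exp(tu^Tu')$ given the data is therefore at most $e^{8t^2/d}$ on $E$, and at most $\cosh t$ always. For $t\le d/4$,

$$\mathbb Ee^{tu^Tu'}\le e^{8t^2/d}+2e^{-d/2}(\cosh t-1)\le e^{8t^2/d}+t^2e^{-d/4}\le e^{8t^2/d}+\frac{2t^2}d\le e^{10t^2/d}.\qquad\square$$

*Proof of Theorem 3.4.* Take $\sigma=1$. We may assume $s^2\le G$, so that $\ell\ge\log2$. Indeed, $\lambda^*\le2\sqrt p$ for larger $s$, while $\lambda^*\ge\frac12\sqrt{p\log2}$ at $s=\lfloor\sqrt G\rfloor$, and the alternative grows with $s$.

**Step 1: blocks.** We choose $k$ disjoint blocks of $d$ consecutive indices in $(p/2,p]$. Let $a\le1/8$ be a small positive constant depending only on the constants in (6).

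*Case 1: $w\le\max(\ell,4/a)$.* Take $d=1$ and $k=\lceil p/2\rceil$. Here $\lambda^*\le Cs\ell$.

*Case 2: $w>\max(\ell,4/a)$.* Take $d=\lfloor aw\rfloor\ge4$. Here $\lambda^*\le Cs\sqrt{d\ell}$ and $\ell\le2d/a$. The range $(p/2,p]$ contains at least $p/(4d)$ disjoint blocks. The logarithms of the ratios of their first to last eigenvalues sum to at most $\log(2^\gamma c_2/c_1)$. At least half of the blocks thus have ratio at most $1+Cd/p$, and we keep these. Since $w\le2p^2/n$, we have $d/p\le\sqrt{2a}\sqrt{d/n}$. We fix $a$ so that each retained ratio is at most $1+\frac1{288}\sqrt{d/n}$.

In both cases $k\ge G/2$ and $k\ge s$.

**Step 2: priors.** Fix a reference orthonormal basis $(e_j)$. Under both hypotheses, obtain $(\phi_j)$ by applying an independent Haar rotation $O_b\in SO(d)$ to each block $b$. In Case 1 use a random sign instead. Let $j_b$ be the first index of block $b$, and let $u_b$ be the first column of $O_b$.

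Under the alternative, independently draw a uniform $s$-subset $\mathcal S$ of the blocks and set

$$\theta=\sqrt{\frac{\lambda}{ns}}\sum_{b\in\mathcal S}\kappa_{j_b}^{-1/2}\phi_{j_b},\qquad\lambda=c\lambda^* .$$

Then $\theta\in\Theta(p,s,\lambda,0)$. Let $P_0$ and $P_1$ be the resulting laws of $(\mathbf X,\mathbf Y)$. They have the same $\mathbf X$-marginal. It suffices to prove $d_{\rm tv}(P_0,P_1)\le\varepsilon$.

**Step 3: removing the design matrix.** Let $V$ be the observable $n\times kd$ matrix with entries $\kappa_{j_b}^{-1/2}\langle X_i,e_l\rangle$, for $l$ in block $b$. Under the alternative,

$$\mathbf Y=Vf+\mathbf Z,\qquad f=\sqrt{\lambda/(ns)}\,\big(u_b\mathbb 1\{b\in\mathcal S\}\big)_{b\le k}.$$

Given the rotations, $V$ is a standard Gaussian matrix times a contraction, so $\mathbb E\|V\|\le2\sqrt n$. With $T=4\sqrt n/\varepsilon$, we get $\mathbb P(\|V\|>T)\le\varepsilon/2$.

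Consider instead observing $\mathbf X$ and $\widetilde Y=Tf+Z'$, where $Z'$ is standard Gaussian and $f=0$ under the null. Call the two laws $\widetilde P_0$ and $\widetilde P_1$. On $\{\|V\|\le T\}$, with a further independent standard Gaussian $Z''$, the vector

$$V\widetilde Y/T+(\mathbf I-VV^T/T^2)^{1/2}Z''$$

has conditional law $N(Vf,\mathbf I)$ given $(\mathbf X,f)$. Therefore

$$d_{\rm tv}(P_0,P_1)\le\varepsilon/2+d_{\rm tv}(\widetilde P_0,\widetilde P_1).$$

**Step 4: the second moment.** Let $f,f'$ be conditionally independent draws given $\mathbf X$ under the alternative, and put $t=T^2\lambda/(ns)=16\lambda/(\varepsilon^2s)$. The pairs consisting of $O_b$ and the data in block $b$ are independent across blocks, and are independent of $\mathcal S$ and of the remaining coordinates of the curves. Hence

$$1+\chi^2(\widetilde P_1,\widetilde P_0)=\mathbb E\exp(T^2f^Tf')=\mathbb E_{\mathcal S,\mathcal S'}\prod_{b\in\mathcal S\cap\mathcal S'}\mathbb E\exp(t\,u_b^Tu_b').$$

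In Case 1, each factor is at most $e^t$, and $t\le Cc\ell/\varepsilon^2$. In Case 2, $t\le Cc\sqrt{d\ell}/\varepsilon^2$, which is at most $d/4$ for small $c$. Lemma A.2 then applies with $D=\operatorname{diag}(\kappa_l/\kappa_{j_b})$, where $l$ runs over block $b$. In either case, for small enough $c$, each factor is at most

$$e^{\varepsilon^2\ell/4}=(1+G/s^2)^{\varepsilon^2/4}\le1+\frac{\varepsilon^2G}{4s^2}.$$

The hypergeometric variable $|\mathcal S\cap\mathcal S'|$ is dominated in convex order by a $\mathrm{Binomial}(s,s/k)$ variable (Hoeffding (1963), Theorem 4). Thus

$$1+\chi^2(\widetilde P_1,\widetilde P_0)\le\Big(1+\frac{\varepsilon^2G}{4sk}\Big)^s\le e^{\varepsilon^2/2}\le1+\varepsilon^2 .$$

It follows that $d_{\rm tv}(\widetilde P_0,\widetilde P_1)\le\varepsilon/2$, as required. □
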